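# Prediction Rates in the Ill-posed Regression Model: A Short Proof and a Correction for Spectral Cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main convergence result of Carrasco and Rossi (2016), their Proposition 2, on regularized prediction with many regressors. The regressors are i.i.d. or strongly mixing, their moments are bounded uniformly in the cross-section dimension, and the coefficient obeys a source condition. We derive the rates from one elementary matrix inequality. For Ridge and Landweber Fridman, this proves the result in full. For spectral cut-off, it proves the result outside a set of thresholds of vanishing relative length, and a counterexample shows that the stated bound on the estimation error is false without some exclusion. At an arbitrary threshold, the rate of the total prediction error holds at each date for i.i.d. regressors, and in mean square over the sample for mixing regressors. For mixing regressors at a single date, we obtain it only up to a factor that depends on the number of eigenvalues near the threshold.

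**Keywords:** Regularization methods, Ridge, Landweber Fridman, spectral cut-off, source condition, strong mixing.

**J.E.L. Codes:** C13, C22, C53.

## 1 Introduction

In this paper, we return to the problem of predicting a scalar from $N$ regressors observed at $T$ dates, where $N$ may far exceed $T$. We study three regularized estimators: Ridge (R), Landweber Fridman (LF) and spectral cut-off (SC). Each depends on a tuning parameter $\alpha$.

Carrasco and Rossi (2016, henceforth CR) analyze these estimators in an ill-posed model. There, the regressors are i.i.d. or strongly mixing, their covariance matrix has bounded trace, and the coefficient satisfies a source condition of order $\beta>1$. Their Proposition 2 makes two claims:

- The regularization bias is of order $\alpha^{\beta/2}$, with the exponent capped at one for Ridge.
- The estimation error is of order $1/(\alpha\sqrt T)$.

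The rate of the total prediction error is the sum of the two. Our subject is this proposition. We do not treat their results on factor models, partial least squares or the selection of $\alpha$.

The bias is a scalar calculation. The difficulty lies in comparing a function of the sample covariance matrix with the same function of the population covariance matrix, since the two matrices do not commute. We make this comparison one population eigenvector at a time. On such a vector the population matrix acts as a number, so only the slope of the function at that number matters. The function need not be continuous, and the same three lines therefore serve for all three estimators.

Under CR's assumptions, we obtain both claims for R and LF. We also obtain both for SC, apart from a small set of thresholds. The second claim is false for SC as stated: we give an i.i.d. counterexample in which the threshold equals an eigenvalue. The total rate survives at every threshold for i.i.d. regressors, and in mean square over the sample for mixing regressors. We fall short in one case, which is the total rate of SC at a single date, with dependent regressors, at an exceptional threshold surrounded by an unbounded number of eigenvalues.

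Our argument has several antecedents in the literature on spectral regularization. The closest is De Vito, Rosasco and Verri (2005), who control the sampling error through the Lipschitz constant of the filter. For R and LF we follow their idea. Our key inequality is a column-by-column form of the classical Hilbert–Schmidt bound for Lipschitz functions of matrices (see Kittaneh, 1985). For a step function it is the one-vector case of the sin θ theorem of Davis and Kahan (1970). What we add is that this single form also handles SC, which has no Lipschitz constant.

A first route to SC in earlier work transfers the source condition from the population matrix to the sample matrix, using operator monotonicity and perturbation bounds for fractional powers. See Bauer, Pereverzev and Rosasco (2007), Blanchard and Mücke (2018) and, for dependent data, Blanchard and Zadorozhnyi (2019). We avoid this transfer, because we use the source condition only in the population eigenbasis.

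A second route studies the empirical eigenspaces directly. Wahl (2018) splits the coefficient at an auxiliary eigenvalue, selects well-separated cuts, and applies excess risk bounds for principal components. Our splitting and our exclusion of thresholds are related to his. Kim, Fu, Bartlett, Lee and Wu (2026) use leave-one-out arguments and Schur multipliers. Both routes can give sharper rates than CR's, but they assume bounded or sub-Gaussian regressors, and they bound an integrated risk instead of the error at a given date. Our proof uses no fractional powers, exponential inequalities or spacing conditions. Its only outside ingredient is Davydov's covariance inequality. (CR's own proof is in a separate appendix, which we have not seen.)

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Estimation Methods

We observe $y_t=x_t'\delta+\varepsilon_t$ for $t=1,\dots,T$, with $x_t\in\mathbb R^N$. In matrix form, $y=X\delta+\varepsilon$. Let $S=X'X/T$ and $\Sigma=E(x_tx_t')$. A function of a symmetric matrix acts on its eigenvalues. Each method is described by a filter $q:[0,\infty)\to[0,1]$, which depends on a nonrandom $\alpha\in(0,1]$.

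1) **Ridge (R):** $q(s)=s/(s+\alpha)$.

2) **Landweber Fridman (LF):** $q(s)=1-(1-ds)_+^{1/\alpha}$, where $1/\alpha$ is an integer and $d>0$ is a fixed step size. The positive part is inactive under the usual restriction that $d$ times the largest eigenvalue be less than one.

3) **Spectral Cut-off (SC):** $q(s)=\mathbf 1\{s\ge\alpha\}$.

Put $g(s)=q(s)/s$ and $g(0)=0$. The estimator and its population version are
$$\hat\delta^\alpha=g(S)X'y/T,\qquad \delta^\alpha=q(\Sigma)\delta .$$

Throughout, $C$ denotes constants that do not depend on $N$, $T$, $\alpha$ or $t$. For all three methods, $0\le g\le C/\alpha$. For R and LF, $q$ is Lipschitz with constant $C/\alpha$.

## 3 Rate of Convergence

### 3.1 Ill-posed Model

Let $\|\cdot\|$ be the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Let $\phi_1,\dots,\phi_N$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\mu_j$ (CR's $\lambda_j^2$). For a vector $v$, write $v_j=\phi_j'v$.

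**Assumption 1.** $\|\delta\|\le D$, $E(x_t)=0$, $E(\varepsilon\varepsilon'|X)=\sigma^2I$, and one of the following holds.

(a) The vectors $x_t$ are i.i.d. and $E\|x_t\|^4\le C$.

(b) The process $(x_{it}x_{jt})_{i,j\le N}$ is stationary and strongly mixing, with coefficients $m_l$. For some $\kappa>0$ and some even $p\ge2$,
$$\sum_{l\ge1}(l+1)^{p-2}m_l^{\kappa/(p+\kappa)}\le C,\qquad \sum_{i,j}\big(E|x_{it}x_{jt}|^{2+\kappa}\big)^{2/(2+\kappa)}\le C .$$

**Assumption 2.** $\Sigma$ is nonsingular, and $\sum_j\delta_j^2/\mu_j^{\beta-1}\le B$ for some $\beta>1$.

**Remarks.** These are CR's assumptions, with all constants understood to be uniform in $N$ and $T$. We omit their martingale difference condition, which is not needed. The conditions on $x_t$ are taken to hold for all $t\ge1$, so a date $t$ may lie inside or outside the sample.

CR's Proposition 2 asserts that
$$x_t'\delta^\alpha-x_t'\delta=\begin{cases}O_p(\alpha^{\min(\beta/2,1)})&\text{for R},\\ O_p(\alpha^{\beta/2})&\text{for LF and SC},\end{cases}\tag{1}$$
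$$x_t'\hat\delta^\alpha-x_t'\delta^\alpha=O_p(\rho),\qquad\text{where }\rho=\frac1{\alpha\sqrt T},\tag{2}$$
and hence that $x_t'\hat\delta^\alpha-x_t'\delta$ is bounded by the sum of these two rates.

Define
$$\Delta=q(S)-q(\Sigma),\qquad e_j=\|(S-\Sigma)\phi_j\|,\qquad \eta=\|S-\Sigma\|_F=\Big(\sum_je_j^2\Big)^{1/2}.$$
We need two lemmas. The first is CR's moment bound, which we prove for completeness. The second is deterministic.

**Lemma 1.** *Under Assumption 1, $\operatorname{tr}\Sigma=E\|x_t\|^2\le C$ and $E\eta^2\le C/T$.*

**Lemma 2.** *Suppose that $|q(s)-q(\mu_j)|\le L_j|s-\mu_j|$ for all $s\ge0$ and all $j$ in a set $J$. Then, for every $v$ in the span of $\{\phi_j:j\in J\}$,*
$$\|\Delta v\|\le\sum_{j\in J}|v_j|L_je_j\le\eta\,\|v\|\max_{j\in J}L_j .$$

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $t$ be any date.*

*(i) For R and LF, (1) and (2) hold for every $\alpha$.*

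*(ii) For SC, (1) holds for every $\alpha$, and (2) holds for every $\alpha$ outside a nonrandom set $\mathcal E=\mathcal E_{N,T}$ that does not depend on $t$. For $0<a\le1/2$, the Lebesgue measure of this set satisfies*
$$\frac{|\mathcal E\cap[a,2a]|}{a}\le C\big(a+a^{(\beta-1)/2}\log(1/a)\big).$$

**Remarks.**

1. There is no restriction on the growth of $N$, or on the spacing or multiplicity of the eigenvalues.

2. Draw the SC threshold uniformly from $[a,2a]$, independently of the data, with $a\to0$. It then avoids $\mathcal E$ with probability tending to one, so both (1) and (2) hold. The choice $a=T^{-1/(\beta+2)}$ gives CR's rate $T^{-\beta/(2\beta+4)}$.

3. The LF step size may depend on the data, provided $d+1/d=O_p(1)$. The last paragraph of the Appendix gives the modification.

### 3.2 Spectral Cut-off at an Arbitrary Threshold

The set $\mathcal E$ cannot be dispensed with.

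**Proposition 4.** *For every $\beta>1$ there are a model satisfying Assumptions 1(a) and 2, and sequences $N,T\to\infty$ and $\alpha\to0$, such that for SC and every date $t$,*
$$|x_t'\hat\delta^\alpha-x_t'\delta^\alpha|/\rho\to\infty\quad\text{in probability}.$$

In the example, $\delta^\alpha$ keeps a direction that $\hat\delta^\alpha$ discards. The resulting error is no larger than the bias rate in (1). We therefore ask whether the total rate,
$$x_t'\hat\delta^\alpha-x_t'\delta=O_p(\alpha^{\beta/2})+O_p(\rho),\tag{3}$$
holds at every threshold. Let $K_\alpha$ be the number of indices $j$ with $|\mu_j-\alpha|<\alpha^{(\beta+1)/2}$.

**Proposition 5.** *Let Assumptions 1 and 2 hold. For SC and every $\alpha\in(0,1]$:*

*(i) The root mean square of $x_t'\hat\delta^\alpha-x_t'\delta$ over $t=1,\dots,T$ has the rate (3).*

*(ii) Under Assumption 1(a), (3) holds at every date.*

*(iii) Under Assumption 1(b), (3) holds at every date with $\alpha^{\beta/2}$ replaced by $\sqrt{1+K_\alpha}\,\alpha^{\beta/2}$.*

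**Summary of the results.** CR's Proposition 2 is true as stated for R and LF. For SC it is true outside $\mathcal E$, but (2) is false in general. Its consequence (3) holds at every date unless the regressors are dependent, $\alpha\in\mathcal E$, and $K_\alpha$ is unbounded. In that case we have parts (i) and (iii) only, and we neither prove nor disprove (3) at a single date.

## 4 Conclusions

In the ill-posed model, the estimation error of a regularized predictor is governed by the slopes of its filter at the population eigenvalues. For Ridge and Landweber Fridman these slopes are at most $C/\alpha$, and the rate follows at once. For spectral cut-off they are at most the reciprocal distances to the threshold. This explains why the same rate holds for most thresholds and fails for some. Whether the factor $\sqrt{1+K_\alpha}$ in Proposition 5(iii) can be removed is left open.

## 5 References

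Bauer, F., S. Pereverzev and L. Rosasco (2007) "On Regularization Algorithms in Learning Theory", *Journal of Complexity* 23, 52-72.

Blanchard, G. and N. Mücke (2018) "Optimal Rates for Regularization of Statistical Inverse Learning Problems", *Foundations of Computational Mathematics* 18, 971-1013.

Blanchard, G. and O. Zadorozhnyi (2019) "Concentration of Weakly Dependent Banach-valued Sums and Applications to Statistical Learning Methods", *Bernoulli* 25(4B), 3421-3458.

Carrasco, M. and B. Rossi (2016) "In-sample Inference and Forecasting in Misspecified Factor Models", *Journal of Business and Economic Statistics* 34(3), 313-338. Our numbering follows the version of April 28, 2016.

Davis, C. and W.M. Kahan (1970) "The Rotation of Eigenvectors by a Perturbation. III", *SIAM Journal on Numerical Analysis* 7, 1-46.

De Vito, E., L. Rosasco and A. Verri (2005) "Spectral Methods for Regularization in Learning Theory", Technical Report DISI-TR-05-18, Università di Genova.

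Doukhan, P. (1994) *Mixing: Properties and Examples*, Springer-Verlag, New York.

Kim, J., H. Fu, P. Bartlett, J.D. Lee and J. Wu (2026) "Principal Component Regression Dominates all Monotone Spectral Filters for Linear Regression", arXiv:2609.39440.

Kittaneh, F. (1985) "On Lipschitz Functions of Normal Operators", *Proceedings of the American Mathematical Society* 94, 416-418.

Wahl, M. (2018) "A Note on the Prediction Error of Principal Component Regression", arXiv:1811.02998.

## Appendix: Proofs

**Proof of Lemma 1.** In both cases $E\|x_t\|^4=\sum_{i,j}E(x_{it}x_{jt})^2\le C$, which gives the first claim. Next,
$$E\eta^2=\sum_{i,j}\operatorname{Var}\Big(T^{-1}\sum_tx_{it}x_{jt}\Big).$$
Under (a), this is at most $E\|x_t\|^4/T$.

Under (b), we use Davydov's inequality (Doukhan, 1994, Section 1.2.2): if the σ-fields generated by $U$ and $V$ have strong mixing coefficient at most $m$, then $|\operatorname{Cov}(U,V)|\le8m^{\kappa/(2+\kappa)}\|U\|_{2+\kappa}\|V\|_{2+\kappa}$, where $\|\cdot\|_r$ is the $L^r$ norm. Hence
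$$E\eta^2\le\frac1T\Big(1+16\sum_{l\ge1}m_l^{\kappa/(2+\kappa)}\Big)\sum_{i,j}\|x_{it}x_{jt}\|_{2+\kappa}^2\le\frac CT ,$$
because $m_l\le1$ and $p\ge2$. ∎

**Proof of Lemma 2.** Since $\Sigma\phi_j=\mu_j\phi_j$,
$$\|\Delta\phi_j\|=\|(q(S)-q(\mu_j)I)\phi_j\|\le L_j\|(S-\mu_jI)\phi_j\|=L_je_j .$$
The inequality holds coordinate by coordinate in an orthonormal eigenbasis of $S$. Now expand $v$, and apply the triangle and Cauchy–Schwarz inequalities. ∎

**Proof of Proposition 3.**

*Bias.* The vector $\delta^\alpha-\delta$ is nonrandom, so
$$E\big(x_t'\delta^\alpha-x_t'\delta\big)^2=\sum_j\mu_j(1-q(\mu_j))^2\delta_j^2\le B\max_j\mu_j^\beta(1-q(\mu_j))^2 .$$
For SC the maximum is at most $\alpha^\beta$. For LF it is at most $\sup_{s\ge0}s^\beta e^{-2ds/\alpha}=C\alpha^\beta$. For R, put $\gamma=\min(\beta/2,1)$. Then $1-q(s)\le(\alpha/s)^\gamma$ and $\mu_j\le C$, so the maximum is at most $C\alpha^{2\gamma}$. This proves (1).

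*Estimation error.* Substituting $y=X\delta+\varepsilon$ gives
$$\hat\delta^\alpha-\delta^\alpha=w+\Delta\delta,\qquad w=g(S)X'\varepsilon/T .$$
We have $\|g(S)\|\le C/\alpha$ and $E\|X'\varepsilon\|^2=\sigma^2T\operatorname{tr}\Sigma$, so $\|w\|=O_p(\rho)$. Since $\|x_t\|=O_p(1)$, it suffices to show that $\|\Delta\delta\|=O_p(\rho)$.

For R and LF, Lemma 2 with $L_j=C/\alpha$ gives $\|\Delta\delta\|\le CD\eta/\alpha$, which is $O_p(\rho)$ by Lemma 1. This proves (i).

For SC, $q(s)\ne q(\mu_j)$ only if $\alpha$ lies between $s$ and $\mu_j$. We may therefore take $L_j=1/|\mu_j-\alpha|$ whenever $\mu_j\neq\alpha$. Let
$$J_\alpha=\{j:|\mu_j-\alpha|<\alpha/2\},\qquad u=\sum_{j\in J_\alpha}\delta_j\phi_j .$$
Lemma 2 and Assumption 2 give, for every $\alpha$,
$$\|\Delta(\delta-u)\|\le2D\eta/\alpha=O_p(\rho),\qquad\|u\|^2\le C\alpha^{\beta-1}.\tag{4}$$
To handle $\Delta u$, set $c_j=\sqrt T\,|\delta_j|\,E(e_j)$ and define
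$$F(\alpha)=\sum_{j\in J_\alpha}\frac{c_j}{|\mu_j-\alpha|},\qquad\mathcal E=\{\alpha\in(0,1]:F(\alpha)>1/\alpha\},$$
with $F(\alpha)=\infty$ if $\alpha$ is an eigenvalue of $\Sigma$. For $\alpha\notin\mathcal E$, Lemma 2 gives $E\|\Delta u\|\le F(\alpha)/\sqrt T\le\rho$. This proves (2).

*Size of $\mathcal E$.* We use the classical device of deleting short intervals around small divisors. For $\alpha\in[a,2a]$, only eigenvalues in $(a/2,3a)$ enter $F$. There are at most $C/a$ of them, because $\operatorname{tr}\Sigma\le C$. By Cauchy–Schwarz, Assumption 2 and Lemma 1, the corresponding $c_j$ sum to at most $Ca^{(\beta-1)/2}$.

Delete from $[a,2a]$ the points within $a^3$ of these eigenvalues. The deleted set has measure at most $Ca^2$. On the remaining set $G$, every denominator in $F$ lies in $[a^3,a]$, so
$$\int_GF\le Ca^{(\beta-1)/2}\int_{a^3}^a\frac{ds}s\le Ca^{(\beta-1)/2}\log(1/a).$$
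Since $F>1/(2a)$ on $\mathcal E\cap G$, we have $|\mathcal E\cap G|\le2a\int_GF$. This proves (ii). ∎

**Proof of Proposition 4.** Let $z_{jt}$ be independent uniform signs, and let $\varepsilon_t$ be i.i.d. standard normal and independent of them. Set $x_{jt}=2^{-j}z_{jt}$ and $\delta_j=2^{-j\beta}$ for $j\le N$, with $N\ge2$. Then $\Sigma=\operatorname{diag}(4^{-j})$, the $\phi_j$ are the coordinate vectors, and Assumptions 1(a) and 2 hold.

Take $\alpha=\mu_N=4^{-N}$, and take $T$ odd and so large that $\rho\le2^{-N(\beta+2)}$. Then $q(\Sigma)=I$, so $\Delta=-\hat P$, where $\hat P=I-q(S)$ is an orthogonal projection.

We have $S_{NN}=\alpha$ exactly, and $S_{1N}\ne0$ because $T$ is odd. Thus $\phi_N$ has Rayleigh quotient $\alpha$ without being an eigenvector of $S$. It follows that $S$ has an eigenvalue below $\alpha$, so $\sum_j\|\hat P\phi_j\|^2=\operatorname{tr}\hat P\ge1$. For $j<N$, Lemma 2 gives $\|\hat P\phi_j\|\le e_j/\alpha$. Therefore
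$$\|\phi_N-\hat P\phi_N\|^2=1-\|\hat P\phi_N\|^2\le\sum_{j<N}\|\hat P\phi_j\|^2\le\eta^2/\alpha^2=O_p(\rho^2).$$
Here $u=\delta_N\phi_N$. Combining the last bound with (4) and the bound on $w$, we obtain
$$x_t'\hat\delta^\alpha-x_t'\delta^\alpha=-x_{Nt}\delta_N+O_p(\rho).$$
Finally, $|x_{Nt}\delta_N|=2^{-N(\beta+1)}\ge2^N\rho$. ∎

**Proof of Proposition 5.** Write
$$\hat\delta^\alpha-\delta=(\delta^\alpha-\delta)+\big[w+\Delta(\delta-u)\big]+\Delta u .$$
The first term contributes at most $B\alpha^\beta$ to the second moment at each date, and the bracket has norm $O_p(\rho)$. Both therefore have the rate (3), at each date and in root mean square. It remains to bound $x_t'\Delta u$.

Let $P=I-q(\Sigma)$ and $\hat P=I-q(S)$, so that $\Delta u=Pu-\hat Pu$. These project on eigenvectors of $\Sigma$ and of $S$ with eigenvalues below $\alpha$. Hence
$$E(x_t'Pu)^2=u'P\Sigma Pu\le\alpha\|u\|^2,\qquad\frac1T\sum_{t=1}^T(x_t'\hat Pu)^2=u'\hat PS\hat Pu\le\alpha\|u\|^2 .$$
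By (4), $\alpha\|u\|^2\le C\alpha^\beta$. This proves (i).

Under Assumption 1(a), the $T$ terms of the last sum have the same distribution, because $S$ is a symmetric function of the sample. Each therefore has expectation at most $C\alpha^\beta$. For $t>T$, $x_t$ is independent of $S$, and
$$E(x_t'\hat Pu)^2=E(u'\hat P\Sigma\hat Pu)\le(\alpha+E\eta)\|u\|^2\le C\alpha^\beta(1+\rho)\le C(\alpha^\beta+\rho^2).$$
This proves (ii).

For (iii), put $h=\alpha^{(\beta+1)/2}\le\alpha$. Let $x_t^\circ$ be the projection of $x_t$ on the $K_\alpha$ eigenvectors with $|\mu_j-\alpha|<h$, so that $E\|x_t^\circ\|^2\le2\alpha K_\alpha$. The matrix $\Delta$ is symmetric and $\|\Delta\|\le1$. Applying Lemma 2 to $v=x_t-x_t^\circ$ and using (4),
$$|x_t'\Delta u|\le\|u\|\,\|\Delta x_t\|\le\|u\|\Big(\|x_t^\circ\|+\frac{\eta\|x_t\|}h\Big)=O_p\big(\sqrt{K_\alpha}\,\alpha^{\beta/2}\big)+O_p(\rho).\qquad∎$$

**Data-dependent step size (Remark 3).** The bounds on $\|g(S)\|$ and $L_j$ hold pathwise, so (2) is unaffected when $d=O_p(1)$. For (1), let $n=1/\alpha\ge2$; the case $n=1$ is trivial. For $s>0$ we have $(1-ds)_+^n=\int_d^\infty ns(1-rs)_+^{n-1}dr$. Thus, on the event $d\ge d_0>0$,
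$$|x_t'\delta^\alpha-x_t'\delta|\le\int_{d_0}^\infty\big|n\,x_t'\Sigma(I-r\Sigma)_+^{n-1}\delta\big|\,dr .$$
By the bias calculation, the integrand has second moment at most
$$Bn^2\sup_{s\ge0}s^{\beta+2}e^{-2(n-1)rs}\le Cn^{-\beta}r^{-\beta-2}.$$
The integral therefore has expectation at most $C(\alpha/d_0)^{\beta/2}$. Since $1/d=O_p(1)$, (1) follows. ∎
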